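# Amplitude Loss for Inhomogeneous Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of known shape and unknown amplitude is to be detected from a Poisson process with known dark current. As a rule no test is uniformly most powerful. We ask by what factor the amplitude must be raised for one test to reach the Neyman–Pearson envelope at all amplitudes at once. We prove that an absolute constant suffices, whatever the signal, the dark current, the observation set and the size $\alpha\le 1/2$. The critical factor is $2$ in the following sense. Every larger factor works outside one interval of amplitudes whose endpoints have bounded ratio, and at all amplitudes if the dark current is weak enough. No smaller factor has either property, even if the test may observe the process any fixed number of times longer. The score test and the likelihood ratio test admit no bounded factor.

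## 1 Introduction

Suppose that we observe a Poisson process $X$ on a Borel set $\mathbb A\subset\mathbb R^d$ with intensity function
$$\vartheta S(x)+\lambda(x),\qquad x\in\mathbb A .$$
The signal $S\ge0$ and the dark current $\lambda>0$ are known, and the hypotheses on the amplitude are
$$\mathcal H_0:\ \vartheta=0,\qquad \mathcal H_1:\ \vartheta>0 .$$
A null value $\vartheta_0>0$ is covered by including $\vartheta_0S$ in $\lambda$. Write $\beta(\vartheta,\phi)=\mathbf E_\vartheta\phi(X)$ for the power of a (randomized) test $\phi$, and $\mathcal K_\alpha$ for the class of tests of size $\alpha$. The *envelope power function* is
$$\tilde\beta(\vartheta)=\max_{\phi\in\mathcal K_\alpha}\beta(\vartheta,\phi).$$
The maximum is attained by the Neyman–Pearson test $\tilde\phi_\vartheta$, which rejects for large values of $\int\ln(1+\vartheta S/\lambda)\,dX$. This test depends on $\vartheta$, so in general every test has a positive *power loss* $\tilde\beta(\vartheta)-\beta(\vartheta,\phi)$ at some amplitudes.

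Fazli [3, Example 2] computed the power loss of the score test for a periodic signal observed on $[0,n]$. At local alternatives it has order $1/n$, with a constant that depends on the signal. For the theory with independent observations see [1], [2], and for sizes tending to zero see [6], [7]. The same model describes source detection in X-ray astronomy. There Ofek and Zackay [11] found by simulation, for a Gaussian signal profile, that a Neyman–Pearson test tuned to one amplitude loses about one percent or less. These results concern one model at a time. They give no guarantee for an arbitrary signal on a given observation set, where the power loss of the score test can be arbitrarily close to $1$ (Example 2 below).

We therefore ask how much stronger the signal must be for the loss to disappear. Call $C>0$ a *sufficient factor* if a single test $\phi\in\mathcal K_\alpha$ satisfies
$$\beta(C\vartheta,\phi)\ \ge\ \tilde\beta(\vartheta) \tag{1}$$
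for all $\vartheta\ge0$. The infimum $\kappa$ of the sufficient factors will be called the *amplitude loss* of the model. It is an analogue of the deficiency of Hodges and Lehmann [5], with the amplitude in place of the sample size. If a uniformly most powerful test exists, then $\kappa=1$.

For prescribed error probabilities, the Hellinger distance determines the smallest detectable amplitude up to a factor that depends on these probabilities (see [9], and [4] for nearly optimal Poisson tests at a prescribed risk). Inequality (1) asks for more. The size must be kept exactly, and one test must serve every power between $\alpha$ and $1$, however small $\alpha$ is. We know of no earlier bound for $\kappa$ that is uniform in the model and the size.

The purpose of this paper is to prove the following statements.

* The amplitude loss is bounded by an absolute constant $C_0$ for $\alpha\le1/2$ (Corollary 1).
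* For every $C>2$, one test satisfies (1) outside an interval of amplitudes whose ratio of endpoints depends only on $C$ (Theorem 1).
* If $m=\int\lambda\,dx<\ln 2$, then $\kappa\le 2/(2-e^m)=2+O(m)$ (Theorem 2).
* The number $2$ cannot be lowered in either of the last two statements, and a longer observation does not help (Theorem 3).

We assume no smoothness, no condition of Cramér type and no finiteness of the Fisher information. The constant $C_0$ given by the proof is very large, and we do not know whether $\kappa\le2$ in every model.

## 2 Preliminaries

We use two conditions.

* $\mathcal A_1$. The functions $\lambda>0$ and $S\ge0$ are integrable on $\mathbb A$, and $\int_{\mathbb A}S\,dx>0$.
* $\mathcal A_2$. The size satisfies $0<\alpha\le1/2$.

We regard $X$ both as a finite set and as a counting measure. Put
$$\mu(dx)=\lambda(x)\,dx,\qquad g=S/\lambda,\qquad \pi=X-\mu .$$
The likelihood ratio and the score are
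$$Z_t=\frac{d\mathbf P_t}{d\mathbf P_0}=e^{-t\int g\,d\mu}\prod_{x\in X}\bigl(1+tg(x)\bigr),\qquad \Delta=\int g\,d\pi .$$
A function of $X$ is called *increasing* if it does not decrease when a point is added. We need four standard facts (see [8], in particular Theorems 4.1, 4.4 and 20.4).

* **Monotonicity.** The mean of an increasing test does not decrease when the intensity is raised. We take $\tilde\phi_t$ to be constant on the set where $Z_t$ equals its threshold. Then $\tilde\phi_t$ is increasing, and hence $\tilde\beta$ is nondecreasing.

* **Harris inequality.** Nonnegative increasing functions $F,G$ satisfy $\mathbf E_0FG\ge\mathbf E_0F\;\mathbf E_0G$.

* **Mecke formulas.** For bounded $F$ and $f\in L^1(\mu)$,
$$\mathbf E_0\Bigl[F(X)\int f\,d\pi\Bigr]=\int \mathbf E_0\bigl[F(X\cup\{x\})-F(X)\bigr]f(x)\,\mu(dx), \tag{2}$$
$$\mathbf E_0\sum_{V\subset X,\ |V|=i}F(X\setminus V)=\frac{\mu(\mathbb A)^i}{i!}\,\mathbf E_0F(X). \tag{3}$$

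* **Splitting.** Divide the points of $X$ into two groups by fair coins, and add to each group an independent Poisson process with intensity $\lambda/2$. If $X$ has law $\mathbf P_{2t}$, the resulting processes $X',X''$ are independent with law $\mathbf P_t$. A test based on $(X',X'')$ and increasing in both arguments becomes, after averaging given $X$, an increasing test based on $X$.

The amplitudes have a natural unit. The function
$$I(t)=\int\min\bigl(tg,\,t^2g^2\bigr)\,d\mu$$
increases continuously from $0$ to $\infty$, and we define $\vartheta_*$ by $I(\vartheta_*)=1$. Replacing $S$ by $\vartheta_*S$, we can arrange that $\vartheta_*=1$. With this normalization and under $\mathcal A_1$–$\mathcal A_2$ we have (see Appendix)
$$\mathbf E_0Z_t^{1/2}\le e^{-t/12},\qquad t\ge1, \tag{4}$$
$$\mathbf E_0(1-Z_t)^+\le2t,\qquad 0\le t\le1, \tag{5}$$
$$\max_{\phi\in\mathcal K_\alpha}\mathbf E_0[\phi\,\Delta]\ge\alpha/7 . \tag{6}$$

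## 3 Faint and Bright Signals

Throughout this section $\mathcal A_1$–$\mathcal A_2$ hold and $\vartheta_*=1$.

For a faint signal we compare the likelihood ratio with a power series in the amplitude that has nonnegative coefficients. We take the best test for the $k$th coefficient and use it with probability $2^{-k}$. Doubling the amplitude multiplies the $k$th term by $2^k$, which compensates for this. A related expansion in elementary symmetric polynomials is used in [10] to control the size of a maximized likelihood ratio.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1/4]$, depending only on $\varepsilon$, with the following property. There exist an increasing test $\psi\in\mathcal K_\alpha$ and a function $\Gamma$ such that $\Gamma(t)/t$ is nondecreasing, $\Gamma(t)\ge\alpha t/7$, and for $0<t\le\delta$*
$$\tilde\beta(t)\le\alpha+\Gamma(t),\qquad \beta\bigl(2(1+\varepsilon)t,\psi\bigr)\ge\alpha+(1-\varepsilon)\Gamma(t). \tag{7}$$

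**Proof.** Put
$$\mathbb B=\{g>1\},\qquad a=\int_{\mathbb B}g\,d\mu,\qquad T=\int_{\mathbb A\setminus\mathbb B}g\,d\pi .$$
Then $a+\mathbf E_0T^2=I(1)=1$. For $0<s\le1$ let $\mathbf Q_s$ be the law of the Poisson process with intensity $(1+sg)\lambda$ on $\mathbb B$ and $e^{sg}\lambda$ outside $\mathbb B$. Since $1+y\le e^y\le1+y+y^2$ on $[0,1]$, every increasing test $\phi$ satisfies
$$\beta(s,\phi)\le\mathbf E_{\mathbf Q_s}\phi\le\beta(s+s^2,\phi). \tag{8}$$

Let $h=7/\varepsilon$ and $H=h+a$. Define $Y_0=1,Y_1,Y_2,\dots$ by
$$e^{s(T+h)^+}\prod_{x\in X\cap\mathbb B}\bigl(1+sg(x)\bigr)=\sum_{k\ge0}s^kY_k .$$
The $Y_k$ are nonnegative and increasing, and the sum has finite $\mathbf P_0$-mean for every $s>0$. From $T=(T+h)^+-(T+h)^--h$ we get
$$\frac{d\mathbf Q_s}{d\mathbf P_0}=e^{-Hs-\eta(s)}\;e^{-s(T+h)^-}\sum_{k\ge0}s^kY_k , \tag{9}$$
where $\eta(s)=\int_{\mathbb A\setminus\mathbb B}(e^{sg}-1-sg)\,d\mu\in[0,s^2]$.

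For $k\ge1$ let $y_k$ be the maximum of $\mathbf E_0[\phi Y_k]$ over $\phi\in\mathcal K_\alpha$. It is attained by an increasing test $\psi_k$, for instance the threshold test based on $Y_k$. Define
$$\psi=\sum_{k\ge1}2^{-k}\psi_k,\qquad \Gamma(t)=(y_1-\alpha H)\,t+\sum_{k\ge2}y_kt^k .$$
Since
$$Y_1=\int_{\mathbb B}g\,dX+(T+h)^+\ge H+\Delta,$$
estimate (6) gives $y_1-\alpha H\ge\alpha/7$. So $\Gamma(t)/t$ is nondecreasing and at least $\alpha/7$.

Applying (8) and (9) to $\tilde\phi_t$, we obtain
$$\tilde\beta(t)\le e^{-Ht}\bigl(\alpha(1+Ht)+\Gamma(t)\bigr)\le\alpha+\Gamma(t).$$
This is the first inequality in (7).

For the second, note that $\mathbf E_0[\psi Y_k]\ge2^{-k}y_k$. The Harris inequality gives $\mathbf E_0[\psi_kY_1]\ge\alpha H$ for every $k$, so also $\mathbf E_0[\psi Y_1]\ge(y_1+\alpha H)/2$. Therefore
$$\mathbf E_0\Bigl[\psi\sum_{k\ge0}s^kY_k\Bigr]\ge\alpha(1+Hs)+\Gamma(s/2).$$
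The function $e^{-s(T+h)^-}$ is increasing. Its mean is at least $e^{-s/(4h)}$, by Jensen's inequality and the bound $(T+h)^-\le T^2/(4h)$. Put $w=s+1/(4h)$. By (9) and the Harris inequality,
$$\mathbf E_{\mathbf Q_s}\psi\ge e^{-(H+w)s}\bigl(\alpha(1+Hs)+\Gamma(s/2)\bigr).$$
We have $\ln(1+Hs)\ge Hs-H^2s^2$, and hence $(1+Hs)e^{-(H+w)s}\ge1-s(H^2s+w)$. Also $\alpha s\le14\,\Gamma(s/2)$. Thus
$$\mathbf E_{\mathbf Q_s}\psi-\alpha\ge\bigl[e^{-(H+w)s}-14(H^2s+w)\bigr]\,\Gamma(s/2).$$
As $s\to0$ the bracket tends to $1-\varepsilon/2$, uniformly in $H\in[h,h+1]$. Choose $\delta\le\varepsilon/4$ so that the bracket is at least $1-\varepsilon$ for $s\le2\delta$. Taking $s=2t$ and using (8) completes the proof. ∎

For a bright signal, doubling the amplitude allows us to keep the envelope power while using only a small part of the size.

**Lemma 2.** *For every $t\ge10^4$ there is an increasing test $\xi_t$ with*
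$$\mathbf E_0\xi_t\le10^4\,\alpha/t,\qquad \beta(2t,\xi_t)\ge\tilde\beta(t).$$

**Proof.** By splitting, we may use two independent realizations $X',X''$ and compute the power at amplitude $t$. Write
$$\phi=\tilde\phi_t,\qquad \beta=\tilde\beta(t),\qquad q=1-\beta,\qquad \rho=e^{-t/12}.$$

*Case $q\ge2\rho$.* By (4), both error probabilities of the test $\zeta=\mathbf 1\{Z_t>1\}$ are at most $\rho$. Take
$$\xi_t=1-\bigl(1-\phi(X')\zeta(X'')\bigr)\bigl(1-\phi(X'')\zeta(X')\bigr).$$
Its size is at most $2\alpha\rho\le24\alpha/t$. Its power is
$$2\beta\,\mathbf E_t\zeta-\bigl(\mathbf E_t[\phi\zeta]\bigr)^2\ge2\beta(1-\rho)-\beta^2=\beta(1+q-2\rho)\ge\beta .$$

*Case $q<2\rho$.* Here $\alpha\le1/2<\beta$. By continuity there is $r\in[0,1)$ such that $\mathbf E_{\mathbf Q}\phi=1/2$, where $\mathbf Q$ is the law of the Poisson process with intensity measure $\mu'=(1+tg)^r\mu$. We apply the argument of Stein's lemma to the pair $\mathbf Q,\mathbf P_t$.

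The variable $\Lambda=\ln(d\mathbf P_t/d\mathbf Q)$ equals $(1-r)\ln Z_t$ plus a constant. With $\ell=(1-r)\ln(1+tg)\ge0$,
$$D:=-\mathbf E_{\mathbf Q}\Lambda=\int(e^\ell-1-\ell)\,d\mu',\qquad \operatorname{Var}_{\mathbf Q}\Lambda=\int\ell^2\,d\mu'\le2D .$$
Chebyshev's inequality gives $\mathbf Q\{\Lambda<-D-\sqrt{8D}\}\le1/4$, so
$$q=\mathbf E_{\mathbf Q}\bigl[(1-\phi)e^\Lambda\bigr]\ge\tfrac14\,e^{-D-\sqrt{8D}} . \tag{10}$$
Since $q<2e^{-t/12}$ and $t\ge10^4$, this forces $D\ge t/24>128$. The test $\zeta=\mathbf 1\{\Lambda>-3D/4\}$ therefore satisfies
$$\mathbf E_{\mathbf Q}\zeta\le32/D<1/4,\qquad \mathbf E_t(1-\zeta)\le e^{-3D/4}.$$

Both $\zeta$ and $\phi$ are threshold tests based on $Z_t$, and $\mathbf E_{\mathbf Q}\zeta<\mathbf E_{\mathbf Q}\phi$. Hence $\zeta\le\phi$. The density $d\mathbf P_0/d\mathbf Q$ is proportional to $Z_t^{-r}$. So for some $b>0$ it is at most $b$ where $\zeta=1$ and at least $b$ where $\zeta=0$. It follows that
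$$\alpha\ge\mathbf E_0(\phi-\zeta)\ge b\,\mathbf E_{\mathbf Q}(\phi-\zeta)\ge b/4,\qquad \mathbf E_0\zeta\le 32b/D\le128\,\alpha/D .$$

Take $\xi_t=\max\{\zeta(X'),\zeta(X'')\}$. Its size is at most $256\alpha/D\le10^4\alpha/t$. Its error probability of the second kind is at most $e^{-3D/2}$, which is less than $q$ by (10), because $D>128$. ∎

## 4 Amplitude Loss

**Theorem 1.** *For every $C>2$ there is a number $R>1$, depending only on $C$, with the following property. Whenever $\mathcal A_1$–$\mathcal A_2$ hold, some increasing test $\phi\in\mathcal K_\alpha$ satisfies*
$$\beta(C\vartheta,\phi)\ge\tilde\beta(\vartheta)\qquad\text{for all }\vartheta\le\vartheta_*/R\ \text{ and all }\ \vartheta\ge R\,\vartheta_* .$$

**Proof.** Let $\vartheta_*=1$. Choose $\varepsilon\in(0,1/58)$ with $2(1+\varepsilon)/(1-58\varepsilon)\le C$, and take $\delta,\psi,\Gamma$ from Lemma 1. With the tests of Lemma 2 put
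$$t_j=2\cdot10^4\,\varepsilon^{-2}(1+\varepsilon)^j\quad(j\ge0),\qquad \xi=\sup_j\xi_{t_j}.$$
Then $\mathbf E_0\xi\le\sum_j10^4\alpha/t_j\le\varepsilon\alpha$. The test
$$\phi=1-(1-\gamma\psi)(1-\xi)=\gamma\psi+\xi(1-\gamma\psi)$$
is increasing. Its size is at most $\alpha$ for $\gamma=1-\varepsilon$ and at least $\alpha$ for $\gamma=1$. Fix $\gamma\in[1-\varepsilon,1]$ so that $\phi\in\mathcal K_\alpha$.

If $\vartheta\ge t_0$, some $t_j$ lies in $[\vartheta,(1+\varepsilon)\vartheta]$. Then
$$\beta(C\vartheta,\phi)\ge\beta(2t_j,\xi_{t_j})\ge\tilde\beta(t_j)\ge\tilde\beta(\vartheta).$$

Now let $0<\vartheta\le(1-58\varepsilon)\delta$. Put $t=\vartheta/(1-58\varepsilon)$ and $u=2(1+\varepsilon)t$, so that $u\le4t\le1$ and $u\le C\vartheta$. We have
$$\beta(u,\phi)-\alpha=\gamma\bigl(\beta(u,\psi)-\alpha\bigr)+\mathbf E_0\bigl[\xi(1-\gamma\psi)(Z_u-1)\bigr].$$
The last term is at least $-\mathbf E_0[\xi(1-Z_u)^+]$. The Harris inequality for $\xi$ and $\min(1,Z_u)$, together with (5), gives
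$$\mathbf E_0\bigl[\xi(1-Z_u)^+\bigr]\le\mathbf E_0\xi\;\mathbf E_0(1-Z_u)^+\le8\varepsilon\alpha t\le56\,\varepsilon\,\Gamma(t).$$
By (7) and the monotonicity of $\Gamma(t)/t$,
$$\beta(C\vartheta,\phi)-\alpha\ge\bigl((1-\varepsilon)^2-56\varepsilon\bigr)\Gamma(t)\ge(1-58\varepsilon)\Gamma(t)\ge\Gamma(\vartheta)\ge\tilde\beta(\vartheta)-\alpha .$$
So the theorem holds with $R=\max\{t_0,\ (1-58\varepsilon)^{-1}\delta^{-1}\}$. ∎

**Corollary 1.** *There is an absolute constant $C_0$ such that, whenever $\mathcal A_1$–$\mathcal A_2$ hold, some test $\phi\in\mathcal K_\alpha$ satisfies*
$$\beta(C_0\vartheta,\phi)\ge\tilde\beta(\vartheta)\qquad\text{for all }\vartheta\ge0 .$$

**Proof.** Apply Theorem 1 with $C=3$ and put $C_0=3R^2$. Since $\phi$ is increasing, only $\vartheta_*/R<\vartheta<R\vartheta_*$ remains to be checked. For such $\vartheta$,
$$\beta(C_0\vartheta,\phi)\ge\beta(3R\vartheta_*,\phi)\ge\tilde\beta(R\vartheta_*)\ge\tilde\beta(\vartheta).\qquad∎$$

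**Example 1. (Periodic signal.)** Let $\mathbb A=[0,n]$, and let $S$ and $\lambda$ have a common period, with $g$ bounded. For large $n$ the unit $\vartheta_*$ equals $\varphi_n=(\int g^2d\mu)^{-1/2}$, the normalizing factor of [3]. The set $\mathbb B$ is then empty, and every $\psi_k$ in Lemma 1 can be taken to be the score test. The interval excluded in Theorem 1 consists of the local alternatives $\varphi_nu$ with $1/R<u<R$, which are the subject of [3].

When the expected number of dark events is small, no interval has to be excluded and the factor is explicit.

**Theorem 2.** *Let $\mathcal A_1$ hold, let $0<\alpha<1$, and suppose that $\int_{\mathbb A}\lambda\,dx\le m<\ln2$. Then $C=2/(2-e^m)$ is a sufficient factor.*

**Proof.** Let $\mathbf R_j$ be the law of the union of a realization of $\mathbf P_0$ and an independent set $W$ of $j$ independent points with density proportional to $S$. Then $\mathbf P_\vartheta$ is the mixture of the $\mathbf R_j$ with the Poisson weights $p_j(\vartheta)$ of mean $\vartheta\int S\,dx$. Let $\phi_k\in\mathcal K_\alpha$ be most powerful against $\mathbf R_k$, with power $b_k$. In particular $b_0=\alpha$. Clearly
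$$\tilde\beta(\vartheta)\le\sum_{k\ge0}p_k(\vartheta)\,b_k .$$

Put $r=1/C$, so that $1-r=e^m/2$, and define
$$\phi^\circ(X)=\min\Bigl\{1,\ \sum_{(k,V)\ne(0,\emptyset)}r^k(1-r)^{|V|}\phi_k(X\setminus V)\Bigr\},$$
where $k\ge0$ and $V$ runs over the subsets of $X$. By (3),
$$\mathbf E_0\phi^\circ\le\alpha\Bigl(\frac{e^{(1-r)m}}{1-r}-1\Bigr)\le\alpha .$$
Choose any $\phi\in\mathcal K_\alpha$ with $\phi\ge\phi^\circ$.

If $W\subset X$ and $|W|=j\ge1$, then
$$\phi^\circ(X)\ge\sum_{V\subset W}r^{\,j-|V|}(1-r)^{|V|}\phi_{j-|V|}(X\setminus V).$$
Indeed, the right side is part of the sum that defines $\phi^\circ$, and it is at most $1$ by the binomial formula. Taking expectations under $\mathbf R_j$ gives
$$\mathbf E_{\mathbf R_j}\phi\ge\sum_{k=0}^j\binom jk r^k(1-r)^{j-k}b_k .$$
This also holds for $j=0$, where both sides equal $\alpha$. Multiply by $p_j(C\vartheta)$ and sum over $j$. Binomial thinning with probability $r=1/C$ turns the weights $p_j(C\vartheta)$ into $p_k(\vartheta)$, so
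$$\beta(C\vartheta,\phi)\ge\sum_kp_k(\vartheta)\,b_k\ge\tilde\beta(\vartheta).\qquad∎$$

We now show that the number $2$ is forced. In the model below, for each $k\le K$ the best use of the size at a certain amplitude is to reject on $k$ events in the $k$th cell. To keep up at $C$ times that amplitude, a test must spend about $C^{-k}\alpha$ on this outcome. The powers involved are small, but they do not tend to zero with $\alpha$.

**Theorem 3.** *Let $0<C<2$, $R>1$, $m>0$ and an integer $N\ge1$ be given. For every sufficiently small $\alpha$ there is a model satisfying $\mathcal A_1$, with $\lambda=1$ and $\int_{\mathbb A}\lambda\,dx\le m$, that has the following property. Every test $\phi$ of size at most $\alpha$, based on $N$ independent realizations, satisfies*
$$\beta(C\vartheta,\phi)<\tilde\beta(\vartheta)\qquad\text{for some }\vartheta\in(0,\vartheta_*/R),$$
*where $\tilde\beta$ and $\vartheta_*$ refer to a single realization.*

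**Proof.** Since $C<2$, there is $K$ with $\sum_{k=1}^KC^{-k}>1$. Let $\varepsilon\in(0,1)$, to be fixed later independently of $\alpha$. Let $\mathbb A$ consist of $K$ adjacent intervals, and let $S=a_i/m_i$ on the $i$th of them, where $m_i$ is its length. We take
$$m_i=(i!\,\alpha)^{1/i},\qquad a_i=\varepsilon^{1/i^2},$$
and consider the amplitudes $\vartheta_k=\varepsilon^{1/k^2}$, $k=1,\dots,K$.

For small $\alpha$ we have $\sum m_i\le m$. Also $I(t)\le Kt$, so $\vartheta_*\ge1/K$. Thus all $\vartheta_k$ are less than $\vartheta_*/R$ when $\varepsilon$ is small.

The total counts $n=(n_1,\dots,n_K)$ in the $K$ intervals form a sufficient statistic. They are independent Poisson variables with means $N(m_i+\vartheta a_i)$. Suppose that along a sequence $\alpha\to0$ there are tests $\phi_\alpha(n)$ of size at most $\alpha$ that satisfy (1) at $\vartheta_1,\dots,\vartheta_K$. Passing to a subsequence, we may assume that $\phi_\alpha(n)\to\phi(n)$ for every $n$.

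Write $w(n)=\sum_in_i/i$, and let $e_k$ be the $k$th unit vector. The null probability of $n$ is asymptotically $c(n)\alpha^{w(n)}$, where $c(n)>0$ and $c(ke_k)=N^k$. The size condition therefore gives
$$\phi(n)=0\ \text{ if }w(n)<1,\qquad \sum_{k=1}^Kq_k\le1,\quad\text{where }q_k=N^k\phi(ke_k). \tag{11}$$

For a single realization the test $\mathbf 1\{n=ke_k\}$ has size at most $\alpha$. Hence
$$\liminf\tilde\beta(\vartheta_k)\ge e^{-K\vartheta_k}\,\varepsilon^{2/k}/k!\,.$$
On the other hand, at amplitude $C\vartheta_k$ the law of the total counts converges in total variation to the product of the Poisson laws with means $NC\vartheta_ka_i$. So
$$\lim\beta(C\vartheta_k,\phi_\alpha)\le\sum_{w(n)\ge1}\phi(n)\,\varepsilon^{E_k(n)}\prod_i\frac{(NC)^{n_i}}{n_i!},$$
where
$$E_k(n)=\sum_in_i\Bigl(\frac1{i^2}+\frac1{k^2}\Bigr)=\frac2k\,w(n)+\sum_in_i\Bigl(\frac1i-\frac1k\Bigr)^2 .$$
Among the $n$ with $w(n)\ge1$, this exponent equals $2/k$ for $n=ke_k$ and is strictly larger for all others. Comparing the two limits, we obtain
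$$e^{-K\vartheta_k}\le C^kq_k+r_k(\varepsilon), \tag{12}$$
where
$$r_k(\varepsilon)=k!\sum_{w(n)\ge1,\ n\ne ke_k}\varepsilon^{E_k(n)-2/k}\prod_i\frac{(NC)^{n_i}}{n_i!}.$$
The remainder $r_k(\varepsilon)$ does not depend on the tests, and it tends to $0$ as $\varepsilon\to0$ by dominated convergence. By (11) and (12),
$$1\ge\sum_{k=1}^KC^{-k}\bigl(e^{-K\vartheta_k}-r_k(\varepsilon)\bigr).$$
The right side tends to $\sum_{k\le K}C^{-k}>1$ as $\varepsilon\to0$. Fixing $\varepsilon$ small enough gives a contradiction. ∎

**Corollary 2.** *Let $\kappa^*(m)$ be the supremum of the amplitude loss over all models and sizes that satisfy $\mathcal A_1$–$\mathcal A_2$ and $\int\lambda\,dx\le m$. Then*
$$2\le\kappa^*(m)\le C_0\quad\text{for all }m>0,\qquad \kappa^*(m)=2+O(m)\quad\text{as }m\to0 .$$

**Proof.** If $C'$ is a sufficient factor, so is every $C>C'$: keep each point with probability $C'/C$, restore the dark current, and apply the test for $C'$. Theorem 3 with $N=1$ now gives the lower bound. The upper bounds are Corollary 1 and Theorem 2. ∎

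With $C=1$, Theorem 3 shows that Corollary 1 has no counterpart for the observation time. No fixed multiple of that time removes the power loss in all models.

The two classical tests do not have the property of Corollary 1 for any constant.

**Example 2. (Score test.)** Take $\lambda=1$ on two intervals of lengths $2\alpha$ and $\sqrt\alpha$. Let $S$ be constant on each of them, with integrals $\varepsilon$ and $1$. Up to an additive constant the score is
$$\frac{\varepsilon\,n_1}{2\alpha}+\frac{n_2}{\sqrt\alpha}.$$
Since $\mathbf P_0\{n_1\ge1\}>\alpha$, the score test of size $\alpha$ can reject only if $n_1\ge1$ or $n_2\ge\varepsilon/(2\sqrt\alpha)$. As $\alpha\to0$, its power at $C\vartheta$ is therefore at most $C\vartheta\varepsilon+o(1)$.

The test $\mathbf 1\{n_2\ge2\}$ has size less than $\alpha$, so $\tilde\beta(\vartheta)\ge1-(1+\vartheta)e^{-\vartheta}$. Given $C$, take $\vartheta$ large and then $\varepsilon$ and $\alpha$ small. The envelope at $\vartheta$ is then close to $1$, while the power of the score test at $C\vartheta$ is close to $0$.

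**Example 3. (Likelihood ratio test.)** Use the model of Theorem 3 with $K=2$, $N=1$ and an arbitrary $C>0$. The derivation of (11) and (12) did not use $C<2$. Put $A=a_1+a_2$. As $\alpha\to0$, the values of $\alpha\sup_tZ_t$ at the outcomes $e_1$ and $2e_2$ tend to
$$\frac{a_1}{eA}\qquad\text{and}\qquad\frac{2a_2^2}{e^2A^2}.$$
These differ when $\varepsilon$ is small. So a threshold test of size at most $\alpha$ based on $\sup_tZ_t$ randomizes at no more than one of the two outcomes. Then one of $q_1,q_2$ is $0$ or $1$, and by (11) one of them is $0$. This contradicts (12) for small $\varepsilon$. Hence the likelihood ratio test violates (1) for all sufficiently small $\alpha$.

## 5 Appendix

We prove (4)–(6), assuming $I(1)=1$.

For $y\ge0$ we have
$$\bigl(\sqrt{1+y}-1\bigr)^2=\frac{y^2}{(\sqrt{1+y}+1)^2}\ge\frac{\min(y,y^2)}{(1+\sqrt2)^2}\ge\frac{\min(y,y^2)}6 .$$
Since $I(t)/t$ is nondecreasing, $I(t)\ge t$ for $t\ge1$. Therefore
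$$\mathbf E_0Z_t^{1/2}=\exp\Bigl\{-\frac12\int\bigl(\sqrt{1+tg}-1\bigr)^2d\mu\Bigr\}\le e^{-I(t)/12}\le e^{-t/12},$$
which is (4).

The left side of (5) is the total variation distance between $\mathbf P_0$ and $\mathbf P_t$. It is at most the sum of the distances for the restrictions of $X$ to $\{g>1\}$ and to $\{g\le1\}$. The first of these is at most the expected number of signal events there, $t\int_{g>1}g\,d\mu\le t$. By the Cauchy–Schwarz inequality, for $t\le1$ the second is at most
$$\frac12\Bigl(\exp\Bigl\{t^2\int_{g\le1}g^2d\mu\Bigr\}-1\Bigr)^{1/2}\le t .$$
This proves (5).

For (6) put
$$U=\int\min(g,1)\,d\pi,\qquad f(y)=\min\{1,(y+2)^+/5\}.$$
Then $\mathbf E_0U^2\le I(1)=1$, so $\mathbf P_0\{|U|\le2\}\ge3/4$. The function $f$ is nondecreasing and has slope $1/5$ on $[-2,3]$. By (2),
$$\mathbf E_0[f(U)\Delta]=\int\mathbf E_0\bigl[f\bigl(U+\min(g(x),1)\bigr)-f(U)\bigr]g(x)\,\mu(dx)\ge\frac34\cdot\frac15\,I(1)>\frac17 .$$
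Since $\alpha\le1/2$, the function $\phi=\alpha\bigl(1+f(U)-\mathbf E_0f(U)\bigr)$ is a test in $\mathcal K_\alpha$. As $\mathbf E_0\Delta=0$, it satisfies $\mathbf E_0[\phi\Delta]\ge\alpha/7$, which proves (6).
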